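# Sharp Sample Complexity Analysis for Off-Policy Advantage Updating with a Vanishing Time Step

Claude

*Autonomous unpublished manuscript*

## Abstract

When a system is controlled every $h$ units of time, action values differ by only $O(h)$, and Q-learning slows down as $h\to0$. Advantage updating was proposed in 1993 to remove this effect. To our knowledge, it has remained open whether it does so with off-policy data and function approximation. We resolve this question for systems in which an action carries $O(h)$ information about the next state, including drift-controlled diffusions and jump processes. The answer depends on an influence rate $\kappa$ and the discount rate $\beta$.

If $\kappa<2\beta$, online advantage updating with centered linear features finds an $\varepsilon$-optimal policy in physical time $\widetilde O(\varepsilon^{-2})$, uniformly in $h$. Only the optimal value and advantage need to be representable. The threshold is sharp, and a time weighting removes it in finite-horizon problems. For every discount rate, we show that the minimax physical time as $h\to0$ is $\widetilde\Theta(\varepsilon^{-\max\{2,\kappa/\beta\}})$. For diffusions, a moment lift of the update crosses the threshold with polynomial computation.

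## 1 Introduction

Reinforcement learning on a physical system requires choosing a time step $h$. Halving $h$ doubles the number of transitions but does not lengthen the experiment, so the natural cost of learning is physical time. By this measure Q-learning deteriorates. Its tight tabular complexity (Li et al., 2024) corresponds to physical time of order $h^{-1}\varepsilon^{-2}$.

Baird (1993, 1994) proposed learning a value function together with the normalized difference $(Q-V)/h$. Deep advantage updating (Tallec et al., 2019) and continuous-time q-learning (Jia and Zhou, 2023) use the same representation. These works give experiments, scaling limits and martingale characterizations, but no bound on the time needed to learn a good policy. Mou (2026) obtains oracle inequalities for elliptic diffusions by a different, batch method based on Sobolev-proximal regressions.

Function approximation adds a second difficulty. Off-policy temporal-difference (TD) updates can diverge, and the discount factor tends to one as $h\to0$. In general MDPs, realizability and coverage do not suffice for any offline learner (Foster et al., 2022). The positive result of Xie and Jiang (2021) requires a bound on transition densities, which diverges for diffusions as $h\to0$.

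*Can a model-free, off-policy learner that represents only the optimal value and advantage learn in a physical time independent of $h$, and does advantage updating do so?*

- **Advantage updating and its exact threshold.** A single-trajectory update with $O(d)$ work per step has complexity $\widetilde O(\varepsilon^{-2})$ when $\kappa<2\beta$, and for every $\kappa$ in finite-horizon problems (Theorem 1). For every $\kappa>2\beta$, its discounted mean dynamics can diverge (Proposition 2).
- **The minimax rate at every discount.** For general function classes, the optimal exponent is $\max\{2,\kappa/\beta\}$ (Theorems 3 and 4). The parametric rate therefore ends at the same threshold.
- **Efficient learning beyond the threshold.** For diffusions with linear features, updating higher moments of the parameter works at every discount rate (Theorem 5).

| Work | Setting | Method | Physical time |
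|---|---|---|---|
| Tallec et al.; Jia and Zhou | General parameterization | Online | No bound |
| Li et al. | Tabular | Q-learning | $\widetilde\Theta(h^{-1}\varepsilon^{-2})$ |
| Xie and Jiang | Bounded transition densities | Batch | Grows with $1/h$ |
| Mou (2026) | Elliptic diffusions | Batch | Oracle inequality with a discretization term |
| Theorem 1 | $\kappa<2\beta$, or finite horizon | Online | $\widetilde O(\varepsilon^{-2})$ |
| Theorems 3 and 4 | Every $\kappa,\beta>0$ | Batch | $\widetilde\Theta(\varepsilon^{-\max\{2,\kappa/\beta\}})$ |

## 2 Problem Formulation

**Decision process.** Let $h=1/n$ for an integer $n\ge1$. The state space is standard Borel and the action set is finite. Action $a$ in state $s$ produces a state $s'\sim P_a(s,\cdot)$ and a reward $R$ with
$$\mathbb E[R\mid s,a]=h\,r(s,a),\qquad |r|\le1,\qquad \mathbb E[R^2\mid s,a]\le h.$$
The discount factor is $\gamma=\exp(-\beta h)$. A known behavior policy $\mu$ draws a new action at every step. For a policy $\pi$, write $P_\pi$ for its state kernel and $V^\pi$ for its value. Observing $k$ transitions costs physical time $kh$.

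**Two horizons.** In the *discounted* setting, $\beta>0$ and $\bar\nu$ is an invariant law of $P_\mu$. We set $\nu_0=\bar\nu$, $\lambda=0$ and $\omega\equiv1$.

In the *episodic* setting, $\beta\ge0$ and the horizon $H$ is an integer. The state includes a step index $j\le nH$. States with $j=nH$ are terminal, all functions of the state vanish there, and the process restarts from a law $\nu_0$. Let $\bar\nu$ be the average of the behavior laws at steps $0,\dots,nH-1$. The learner chooses $\lambda>0$ with $\lambda h\le1/2$ and sets
$$\omega(s)=(1-\lambda h)^{nH-1-j}\in[\exp(-2\lambda H),1].$$

In both settings, the measure $\nu=\omega\bar\nu$ satisfies
$$\int P_\mu F\,d\nu\le(1-\lambda h)\int F\,d\nu\qquad\text{for all }F\ge0.\tag{1}$$
Norms $\|\cdot\|_p$ and inner products of functions refer to $\nu\otimes\mu$. The objective is
$$\mathrm{Gap}(\pi)=\int(V^*-V^\pi)\,d\nu_0.$$

**Candidates and residuals.** A candidate is a pair $f=(V,A)$ of bounded functions with $\max_aA(s,a)=0$. Its greedy policy is $\pi_f$. Its centered advantage is $\tilde A=A-\sum_a\mu(a\mid\cdot)A(\cdot,a)$, so that $A=\tilde A-\max_a\tilde A$. Define
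$$\Delta_f=R+\gamma V(s')-V(s)-hA(s,a),\qquad b_f(s,a)=h^{-1}\mathbb E[\Delta_f\mid s,a].$$
The optimal candidate $f^*=(V^*,(Q^*-V^*)/h)$ has $b_{f^*}=0$. For a class $\mathcal F$, put
$$\mathrm{app}_p=\inf_{f\in\mathcal F}\|b_f\|_p.$$
This quantity vanishes when $f^*\in\mathcal F$. It requires no closure under Bellman updates.

**Linear candidates.** For $\theta=(v,w)\in\mathbb R^d$, let $V_\theta=\phi(s)^\top v$ and $\tilde A_\theta=\psi(s,a)^\top w$, where $\sum_a\mu(a\mid s)\psi(s,a)=0$. Any advantage features can be centered in this way without changing $A_\theta$.

## 3 Proposed Approach

Throughout, $c=1/(\gamma\iota)$, where $\iota$ is the information rate in Assumption A1 below.

**Algorithm 1: advantage updating.** Let $\Phi=(\phi,c\psi)$ and $\theta_0=0$. After each transition of one behavior trajectory, set
$$\theta_{k+1}=\theta_k+\alpha\,\omega(s_k)\,\Phi(s_k,a_k)\,\Delta_{\theta_k}.$$
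At physical time $T$, return the greedy policy.

**Why centering matters.** The residual $\Delta_\theta$ is that of Tallec et al. (2019), but we multiply it by behavior-centered features. A value error $e$ then enters the mean advantage update only through $(P_a-P_\mu)e$. This contrast is controlled by the quadratic variation of $e$, which is the quantity that the value update dissipates.

The other two algorithms concern the discounted setting. They use $T$ independent *segments* $(s_0,a_0,R_0,\dots,s_n)$ with $s_0\sim\nu$, each of unit duration.

**Algorithm 2: power tests.** Fix a finite class $\mathcal F$, a real $p\ge2$ and $\delta\in(0,1)$. For each ordered pair $f=(V,A)$, $f'=(V',A')$ in $\mathcal F$, define
$$e=V-V',\qquad g(s)=-A'(s,\pi_f(s)),\qquad Y_k=\Big(h\sum_{j\le k}g(s_j)^2\Big)^{p/2-1},$$
with $Y_k=1$ if $p=2$. Let $\bar\pi$ equal $\pi_f$ where $e\ge0$ and $\pi_{f'}$ elsewhere. Write $e_k=e(s_k)$, $g_k=g(s_k)$ and $I_k^\pi=\mathbf 1\{a_k=\pi(s_k)\}/\mu(a_k\mid s_k)$. The pair contributes three tests:
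$$G^1_k=|e_k|^{p-2}e_kI_k^{\bar\pi},\qquad G^2_k=Y_ke_kI_k^{\bar\pi},\qquad G^3_k=Y_kg_k\big(I_k^{\pi_f}-I_k^{\pi_{f'}}\big).$$

Let $\ell=\log(12|\mathcal F|^3/\delta)$. For every candidate $f$ and test $G$, let $\hat S(f,G)$ be the median of $\lceil8\ell\rceil$ group means of the segment statistic $\sum_{k<n}G_k\Delta_{f,k}$. Let $\hat q(G)$ be the sample mean of $h\sum_{k<n}G_k^2$. Return the greedy policy of
$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_G\ \frac{|\hat S(f,G)|}{\sqrt{\hat q(G)+\ell/T}}.$$

**Algorithm 3: moment lift.** Fix an even $p\ge4$, a radius $B$ and $\epsilon\in(0,1)$. Let $\Psi(x)=x^p/p+\epsilon^{p-2}x^2/2$. Let $\mathcal K$ be the set of linear functionals $y$ on polynomials in $\theta$ of degree at most $p$ such that
$$y[1]=1,\qquad y[F^2]\ge0,\qquad y[(B^2-\|\theta\|^2)F^2]\ge0$$
for every polynomial $F$ of admissible degree.

Given $y\in\mathcal K$, define a candidate $f_y$ by solving, at each state,
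$$y[\Psi'(e)]=0,\qquad y[\Psi''(e)u]=0,\tag{2}$$
where $e=V_y(s)-\phi(s)^\top v$ and $u=\tilde A_y(s,a)-\psi(s,a)^\top w$. The first equation determines $V_y(s)$, and the second determines $\tilde A_y(s,a)$.

Start from any $y_1\in\mathcal K$. On segment $i$, use $y=y_i$ to form the polynomial
$$\mathcal L_i(\theta)=\sum_{k<n}\big[\Psi'(e_k)+c\Psi''(e_k)u_k\big]\Delta_{f_y,k}.$$
In monomial coordinates, let $y_{i+1}$ be the Euclidean projection of $y_i-\alpha\,\mathrm{coef}(\mathcal L_i)$ onto $\mathcal K$. Return the greedy policy of $f_{y_i}$ for a uniformly random $i\le T$. The same construction with $p=2$ gives the update direction of Algorithm 1.

## 4 Theoretical Analysis

The letter $K$ denotes constants that may change between lines. They depend only on $\beta,\lambda,H$, an upper bound on $p$, and the constants in the assumptions. They never depend on $h$ or $T$.

**Assumption A1 (bounded influence).** There are $C\ge1$ and $\iota>0$ such that, for all $s$ and $a$,
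$$\mu(a\mid s)\ge\frac1{1+C},\qquad \sum_a\mu(a\mid s)\,\chi^2\big(P_a(s,\cdot)\,\|\,P_\mu(s,\cdot)\big)\le\iota h.$$
The *influence rate* is $\kappa=C\iota$.

*Context and role.* The sum is the $\chi^2$ information between the action and the next state. Appendix C.1 verifies A1 for jump processes and for diffusions whose control acts along the noise. Uniform ellipticity is not needed.

**Assumption A2 (regular features).** We have $\|\phi\|,\|\psi\|\le B$ and
$$\|\mathbb E[\phi(s')-\phi(s)\mid s,a]\|\le Bh,\qquad \mathbb E[\|\phi(s')-\phi(s)\|^2\mid s,a]\le B^2h.$$

**Assumption A3 (excitation and mixing).** The Gram matrices of $\phi$ and $\psi$ under $\nu\otimes\mu$ are at least $\sigma_0I$, with $\sigma_0>0$. There is an integer $\tau$ with the following property. From every initial state and for every $i\ge1$, the average law of $s_k$ over $in\tau\le k<(i+1)n\tau$ is within total variation $2^{-i}$ of $\bar\nu$.

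*Context and role.* The constant $\tau$ is a mixing time in physical units. In the episodic setting the mixing condition always holds with $\tau=H$. Only Theorem 1 needs A3.

**Assumption A4 (regular class).** The class $\mathcal F$ is finite. Each $f\in\mathcal F$ satisfies $|V|,|A|,|b_f|\le B$ and $\mathbb E[\Delta_f^2\mid s,a]\le B^2h$.

*Context and role.* Under A2, $b_\theta$ is Lipschitz in $\theta$ uniformly in $h$. A $T^{-1/2}$-net of a bounded linear class therefore satisfies A4, with a larger $B$ and $\log|\mathcal F|=O(d\log T)$.

### 4.1 Main Results

**Theorem 1 (advantage updating).** *Assume A1–A3 and $\kappa<2\beta+\lambda$. There are constants $m_0,T_0>0$, independent of $h$, with the following property. For every multiple $T\ge T_0$ of $\tau$, Algorithm 1 with $\alpha=\log T/(m_0T)$ satisfies*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le K\Big(\frac{\log T}{\sqrt T}+\mathrm{app}_2\Big),$$
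*where $\mathrm{app}_2$ refers to the linear class. In the episodic setting, $\lambda=2\kappa$ meets the condition whenever $h\le1/(4\kappa)$.*

**Proposition 2 (the threshold is sharp).** *Let $C\ge1$ and $\iota,\beta>0$ satisfy $\kappa>2\beta$. For all small $h$, there is a discounted instance with $f^*=f_{\theta=0}$ that satisfies A1–A3 with constants independent of $h$. On this instance, the mean dynamics of Algorithm 1 have exponentially growing solutions for every choice of $c>0$.*

**Theorem 3 (every discount rate).** *In the discounted setting, assume A1 and A4. Let $p\ge2$ satisfy $m_p:=\beta-\kappa/p>0$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Gap}(\hat\pi)\le K\,m_p^{-2}\Big(\frac{\ell}{T}+\mathrm{app}_p^2\Big)^{1/p}.$$

**Theorem 4 (lower bound).** *Fix $C\ge1$ and $\iota,\beta>0$, and put $p_*=\max\{2,\kappa/\beta\}$. There are $B,k_0>0$ such that the following holds for all $T\ge2$ and $h\le\min\{1/\kappa,1/\log(2T)\}$. Every learner that maps $T$ segments to a stationary policy has*
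$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge k_0T^{-1/p_*}$$
*on some discounted instance satisfying A1 and A4, with a known two-element class containing $f^*$.*

**Theorem 5 (efficient learning at every discount rate).** *In the discounted setting, assume A1 and A2. Let $p\ge4$ be even with $p>\kappa/\beta$, and suppose*
$$\mathbb E[\|\phi(s')-\phi(s)\|^p\mid s,a]\le B^ph^{p/2}.\tag{3}$$
*Suppose some $\theta^\circ$ satisfies $\|\theta^\circ\|\le B$ and $\|b_{\theta^\circ}\|_p\le\epsilon$. If $h\le\epsilon^4$ and $T\ge\epsilon^{4-4p}$, then Algorithm 3 with $\alpha=\epsilon^{p-2}/\sqrt T$ satisfies*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le Kd^{O(p)}\epsilon^{2/p}.$$

**Interpretation of the guarantees.** Suppose $f^*\in\mathcal F$ and take $p=p_*+1/\log T$. Then $m_p\ge\beta/(p\log T)$, and Theorem 3 gives $K(\log T)^2(\ell/T)^{1/p_*}$. This matches Theorem 4 up to logarithms.

Algorithm 2 enumerates the class. Algorithm 3 needs one scalar root and $d^{O(p)}$ arithmetic per transition, plus one semidefinite projection of size $d^{O(p)}$ per segment. We treat these operations as exact. Condition (3) holds for smooth features of a diffusion.

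### 4.2 Proof outline

Appendix B follows five steps. Appendix C contains the examples and lower bounds.

**1. Influence inequalities.** A1 bounds action contrasts by quadratic variation. It also makes every discounted policy kernel an $L^p$ contraction once $p>\kappa/\beta$.

**2. Joint monotonicity.** The value and advantage updates perturb each other. With the ratio $c$, both cross terms are absorbed when $\kappa<2\beta+\lambda$.

**3. Tracking in physical time.** Each update has conditional mean and second moment $O(h)$. The parameters therefore move by $O(\alpha)$ per mixing time, however many transitions it contains.

**4. Higher powers.** The three tests successively control the value error, its weighted quadratic variation and the accumulated action gap.

**5. Linearizing the tests.** Polynomial tests are linear in the moments of the unknown parameter. Equation (2) makes the learner's own loss zero, so a regret bound controls the error.

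## 5 Conclusion

Bounded influence and realizability suffice for off-policy control in a physical time independent of the time step. Advantage updating attains the parametric rate when $\kappa<2\beta$. When $\kappa>2\beta$, no method attains that rate in the worst case.

The analysis excludes controlled volatility and noiseless controlled dynamics. The episodic constants are exponential in $\kappa H$. Our lower bound uses jumps, so the exponent within diffusions may be smaller. We do not claim that the rate in Theorem 5 is optimal.

## Appendix A: Related Work

**Learning in continuous time.** Kobeissi and Bach (2022) and Mou (2025) analyze policy evaluation. Tang and Zhou (2024) bound the error of q-learning under additional conditions on the parameterized learning dynamics. The PhiBE methods approach off-policy control through discrete state increments. See *When Value Differences Lose Precision in Continuous-Time Reinforcement Learning* (arXiv:2612.40149) for a recent discussion.

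The closest work is Mou (2026), who showed that ellipticity makes Bellman operators positive definite and thereby avoids completeness assumptions. Lemma 8 is a counterpart of that observation under A1. We apply it to the online update, allow jumps and degenerate noise, and identify the exact threshold. Proposition 2 shows that this $L^2$ argument cannot cover all discount rates, which Theorems 3 and 5 do.

**Off-policy learning.** Melo et al. (2008) prove convergence of linear Q-learning under a condition comparing feature covariances. A1 concerns only the environment and the behavior policy. Centering advantages under the behavior policy appears in Tang et al. (2023), and selection by pairwise tests in Xie and Jiang (2021). Hu and Wager (2023) obtain exponents governed by overlap and mixing for partially observed policy evaluation.

**Techniques.** The Dirichlet-form identity for TD appears in Liu and Olshevsky (2021). Exponential time weights and $p$-th power energy estimates are classical for backward stochastic differential equations (Briand et al., 2003). Gaur et al. (2026) prove weighted monotonicity for a critic paired with a normalized difference, uniformly in the vanishing scale. Their coupling is triangular, whereas ours runs in both directions and produces a threshold. The time-lag argument follows Srikant and Ying (2019). Algorithm 3 combines Lasserre's (2001) moment relaxation with the zero-loss prediction of Vovk et al. (2005).

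## Appendix B: Main Results

Write $|u|_s^2=\sum_a\mu(a\mid s)u(s,a)^2$ and
$$\Gamma_e(s)=\int(e(s')-e(s))^2P_\mu(s,ds').$$
Call $u$ *centered* if $\sum_a\mu(a\mid s)u(s,a)=0$.

### B.1 Influence inequalities

**Lemma 6.** *Under A1, the following hold for bounded $e$.*

1. *If $u$ is centered, then $\max_a|u(s,a)|\le\sqrt C\,|u|_s$.*
2. *We have $\sum_a\mu(a\mid s)[(P_a-P_\mu)e]^2\le\iota h\Gamma_e$ and $|(P_a-P_\mu)e|\le\sqrt{\kappa h\Gamma_e}$.*
3. *We have $\chi^2(P_a\|P_\mu)\le\kappa h$. For every policy $\pi$ and $p\ge2$,*
$$\|\gamma P_\pi e\|_p\le\exp(-m_ph)\|e\|_p,\qquad m_p=\beta-(\kappa-\lambda)/p.$$

*Proof.* Centering gives
$$u(s,a)=\sum_{a'}\mu(a'\mid s)\,u(s,a')\Big(\frac{\mathbf 1\{a'=a\}}{\mu(a\mid s)}-1\Big).$$
The last factor has squared norm $1/\mu(a\mid s)-1\le C$. This proves part 1.

Let $\mathsf L_a=dP_a/dP_\mu$. Then $(P_a-P_\mu)e(s)=P_\mu[(\mathsf L_a-1)(e-e(s))]$. Cauchy–Schwarz gives the first bound in part 2, and part 1 gives the second.

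Applying part 1 to $a\mapsto\mathsf L_a-1$ and integrating gives the $\chi^2$ bound. Hence
$$|P_ae|^p\le(P_a|e|^{p/2})^2\le(1+\kappa h)P_\mu|e|^p.$$
Integrate and use (1). ∎

By part 3, the likelihood ratio of a state path of duration $t$ has second moment at most $\exp(\kappa t)$. For any function $Z$ of such a path started at $s$,
$$\mathbb E_s^\pi|Z|\le\exp(\kappa t/2)\,(\mathbb E_s^\mu Z^2)^{1/2}.\tag{4}$$

**Lemma 7.** *Let $f^\circ,f$ be candidates and $\pi=\pi_f$. Put $g=-A^\circ(\cdot,\pi)$ and $\bar b=\max_a|b_{f^\circ}|$. Then $0\le g\le2\max_a|\tilde A-\tilde A^\circ|$, and*
$$V^*-V^\pi\le h\sum_{k\ge0}(\gamma P_\pi)^k(g+\bar b)+h\sum_{k\ge0}(\gamma P_{\pi^*})^k\bar b.$$

*Proof.* The bound on $g$ holds because $\pi$ maximizes $\tilde A$. For any deterministic policy $\pi'$, telescoping gives
$$V^{\pi'}-V^\circ=h\sum_{k\ge0}(\gamma P_{\pi'})^k(A^\circ+b_{f^\circ})(\cdot,\pi').$$
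Subtract this identity for $\pi$ from the one for an optimal policy $\pi^*$, and use $A^\circ\le0$. ∎

When $m_p>0$, each operator $h\sum_k(\gamma P_\pi)^k$ has $L^p$ norm at most $h/(1-\exp(-m_ph))\le1+1/m_p$.

### B.2 Joint monotonicity

Put $\bar\beta=\beta+\lambda/2$, $\rho=\kappa/(2\bar\beta)$ and $t_f=V+c\tilde A$.

**Lemma 8.** *If $\rho<1$, then any two candidates satisfy*
$$-\langle t_f-t_{f'},\,b_f-b_{f'}\rangle\ge m\|t_f-t_{f'}\|_2^2,\qquad m=\tfrac{1-\rho}4\exp(-\beta)\min\{\bar\beta,\iota\}.$$

*Proof.* Let $e=V-V'$, $u=\tilde A-\tilde A'$ and $M=\max_a\tilde A-\max_a\tilde A'$. Then
$$h(b_f-b_{f'})=\gamma P_ae-e-hu+hM,\qquad |M|\le\sqrt C\,|u|_s.\tag{5}$$
Put $\mathcal E=h^{-1}\int\Gamma_e\,d\nu$. We have the identity
$$e(e-\gamma P_\mu e)=(1-\gamma)e^2+\tfrac\gamma2\Gamma_e+\tfrac\gamma2\big(e^2-P_\mu(e^2)\big).$$
Together with (1) and $1-\gamma\ge\gamma\beta h$, it gives
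$$-\langle e,b_f-b_{f'}\rangle\ge\gamma\bar\beta\|e\|_2^2+\tfrac\gamma2\mathcal E-\sqrt C\|e\|_2\|u\|_2.$$
Since $u$ is orthogonal to every function of the state, Lemma 6(2) gives
$$-c\langle u,b_f-b_{f'}\rangle\ge c\|u\|_2^2-c\gamma\sqrt{\iota\mathcal E}\,\|u\|_2.$$

Define $x,y,z\ge0$ by $x^2=\gamma\mathcal E/2$, $y^2=\gamma\bar\beta\|e\|_2^2$ and $z^2=c\|u\|_2^2$. The two lower bounds sum to
$$x^2+y^2+z^2-\sqrt2\,z(x+\sqrt\rho\,y)\ge\Big(1-\sqrt{\tfrac{1+\rho}2}\Big)(x^2+y^2+z^2)\ge\tfrac{1-\rho}4(y^2+z^2).$$
Finally, $\|t_f-t_{f'}\|_2^2=\|e\|_2^2+c^2\|u\|_2^2$, $z^2=\gamma\iota c^2\|u\|_2^2$ and $\gamma\ge\exp(-\beta)$. ∎

### B.3 Tracking in physical time: proof of Theorem 1

**The target.** Define
$$F(\theta,s)=-\omega(s)\sum_a\mu(a\mid s)\Phi(s,a)b_\theta(s,a),\qquad \bar F(\theta)=\int F(\theta,s)\,\bar\nu(ds).$$
A2 gives $\|\gamma P_a\phi-\phi\|\le(1+\beta)Bh$. Hence $F(\cdot,s)$ is $K$-Lipschitz and $\|F(0,s)\|\le K$.

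Since $t_\theta=\Phi^\top\theta$, Lemma 8 and A3 show that $\bar F$ is strongly monotone with modulus $m_0=m\sigma_0\min\{1,\iota^{-2}\}$. It therefore has a unique zero $\theta_\infty$, with $\|\theta_\infty\|\le K$.

The residual $b_{\theta_\infty}$ is orthogonal to every $t_\theta$. Lemma 8 and Cauchy–Schwarz give $\|t_{\theta_\infty}-t_\theta\|_2\le\|b_\theta\|_2/m$ for every $\theta$. Since $b_{f^*}=0$, they also give $\|t_\theta-t_{f^*}\|_2\le\|b_\theta\|_2/m$. Thus
$$\|t_{\theta_\infty}-t_{f^*}\|_2\le2\,\mathrm{app}_2/m.\tag{6}$$

**Movement over a window.** Write the update as $\theta_{k+1}=\theta_k+\alpha\Xi_k$, and let $\mathbb E_k$ condition on the history through $s_k$. By A2,
$$\mathbb E_k\Xi_k=-hF(\theta_k,s_k),\qquad \mathbb E_k\|\Xi_k\|^2\le Kh(1+\|\theta_k\|^2).\tag{7}$$
Put $x_k=\theta_k-\theta_\infty$, $U_k=(1+\mathbb E\|x_k\|^2)^{1/2}$ and $i=\lceil\log_2(1/\alpha)\rceil$. Taking $T_0$ large makes $\alpha i$ as small as needed.

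Consider the window $j\le k\le j+(i+1)n\tau$, and let $D$ be the maximum of $(\mathbb E\|\theta_k-\theta_j\|^2)^{1/2}$ over it. Then $|U_k-U_j|\le D$. By (7), the conditional means contribute at most $K\alpha(i+1)\tau(U_j+D)$ to $D$. The martingale differences are orthogonal, so they contribute at most $K\alpha\sqrt{(i+1)\tau}\,(U_j+D)$. Therefore
$$D\le K\alpha iU_j,\qquad U_j/2\le U_k\le2U_j.\tag{8}$$

**Contraction.** By (7),
$$\mathbb E\|x_{k+1}\|^2\le\mathbb E\|x_k\|^2-2\alpha h\,\mathbb E[x_k^\top F(\theta_k,s_k)]+K\alpha^2hU_k^2.$$
By (8), replacing $(x_k,\theta_k)$ with $(x_j,\theta_j)$ changes the middle expectation by at most $K\alpha iU_j^2$. By A3, the average of $\mathbb E[x_j^\top F(\theta_j,s_k)]$ over $j+in\tau\le k<j+(i+1)n\tau$ is at least
$$\mathbb E[x_j^\top\bar F(\theta_j)]-K2^{-i}U_j^2\ge m_0\mathbb E\|x_j\|^2-K\alpha U_j^2.$$

Let $E_l=\mathbb E\|x_{ln\tau}\|^2$ and take $j=(l-i)n\tau$, for $l\ge i$. By (8), $|\mathbb E\|x_j\|^2-E_l|\le K\alpha i(1+E_l)$. Summing over the block gives
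$$E_{l+1}\le(1-2\alpha\tau m_0)E_l+K\alpha^2i(1+E_l)\le(1-\alpha\tau m_0)E_l+K\alpha^2i.$$
Also $E_i\le K$, by (8) with $j=0$. Hence
$$E_{T/\tau}\le K\exp(-\alpha m_0T)+K\alpha i\le K(\log T)^2/T.$$

**The policy.** Apply Lemma 7 with $f^\circ=f^*$. By (6), the last display and Lemma 6(1),
$$\mathbb E\|g\|_2\le K\big(\log T/\sqrt T+\mathrm{app}_2\big).$$
In the discounted setting, $m_2>0$ and $\mathrm{Gap}(\hat\pi)\le(1+1/m_2)\|g\|_2$. In the episodic setting, (4) and $\omega\ge\exp(-2\lambda H)$ give $\mathrm{Gap}(\hat\pi)\le H\exp((\kappa/2+\lambda)H)\|g\|_2$. ∎

### B.4 Higher powers: proof of Theorem 3

Let $x=\ell/T+\mathrm{app}_p^2$. The gap is always bounded and $m_p\le\beta$, so we may assume $x\le1/16$.

**Concentration.** Put $S(f,G)=\mathbb E\sum_kG_k\Delta_{f,k}$ and $q(G)=\mathbb E\,h\sum_kG_k^2$. Each $G_k$ is bounded by $K$ and is determined before $(R_k,s_{k+1})$ is drawn. Splitting $\Delta_{f,k}$ into $hb_f$ and a martingale difference gives
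$$\mathbb E\Big(\sum_kG_k\Delta_{f,k}\Big)^2\le4B^2q(G).$$

For $T\ge16\ell$ i.i.d. variables of variance $\sigma^2$, the median of $\lceil8\ell\rceil$ group means is within $K\sigma\sqrt{\ell/T}$ of the mean with probability at least $1-\exp(-\ell)$ (Lugosi and Mendelson, 2019). Apply this to $\hat S$, and apply Bernstein's inequality to $\hat q$. With probability at least $1-\delta$, for all $f$ and $G$,
$$|\hat S-S|\le K\sqrt{q\ell/T},\qquad K^{-1}\le\frac{\hat q+\ell/T}{q+\ell/T}\le K.$$

Fix data in this event. Expectations below refer to a fresh segment. Let $f^\circ$ attain $\mathrm{app}_p$. Then $|S(f^\circ,G)|\le\mathrm{app}_p\sqrt{q(G)}$. The selection criterion is therefore at most $K\sqrt x$ at $f^\circ$, and hence at $\hat f$. It follows that $X(G):=S(\hat f,G)-S(f^\circ,G)$ satisfies
$$|X(G)|\le K\big(\sqrt{x\,q(G)}+x\big).\tag{9}$$

We use the tests of the pair $(\hat f,f^\circ)$. Put
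$$D_a=\gamma P_ae-e-h(\hat A-A^\circ)(\cdot,a),$$
so that $X(G)=\mathbb E\sum_kG_kD_{a_k}(s_k)$. The difference $\hat A-A^\circ$ equals $g\ge0$ at the action $\hat\pi$ and is nonpositive at the action $\pi^\circ=\pi_{f^\circ}$. With Lemma 6(2), this gives
$$eD_{\bar\pi}\le e(\gamma P_{\bar\pi}e-e),\qquad D_{\hat\pi}-D_{\pi^\circ}\le2\sqrt{\kappa h\Gamma_e}-hg.\tag{10}$$

**The value error.** By (10), stationarity, Hölder's inequality and Lemma 6(3),
$$X(G^1)\le n(\exp(-m_ph)-1)\|e\|_p^p\le-\frac{m_p}{1+m_p}\|e\|_p^p.$$
Since $2p-2\ge p$, we have $q(G^1)\le K\|e\|_p^p$. Put $\epsilon=(x/m_p^2)^{1/p}$. Then (9) gives $\|e\|_p\le K\epsilon$. Also $x\le K\epsilon^p$.

**The quadratic variation.** Start from $\Gamma_e=P_\mu(e^2)-e^2-2e(P_\mu e-e)$. By (10) and Lemma 6(2),
$$e(P_\mu e-e)\ge\gamma^{-1}eD_{\bar\pi}-|e|\sqrt{\kappa h\Gamma_e}.$$
Young's inequality gives
$$\tfrac12\Gamma_e\le P_\mu(e^2)-e^2+2\kappa he^2-2\gamma^{-1}eD_{\bar\pi}.\tag{11}$$

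Let $Z=(h\sum_{k<n}g_k^2)^{1/2}$ and $\zeta=(\mathbb EZ^p)^{1/p}$. The weights $Y_k$ are nondecreasing and at most $Z^{p-2}\le K$. Summation by parts and Hölder's inequality give
$$\sum_{k<n}Y_k(e_{k+1}^2-e_k^2)\le Z^{p-2}e_n^2,\qquad \mathbb E[Z^{p-2}e_k^2]\le K\zeta^{p-2}\epsilon^2\quad(k\le n).$$
In particular, $q(G^2)\le K\zeta^{p-2}\epsilon^2$. Evaluate (11) at $s_k$, multiply by $Y_k$, sum and take expectations. The last term becomes $-2\gamma^{-1}X(G^2)$. By (9),
$$\mathcal E:=\mathbb E\sum_kY_k\Gamma_e(s_k)\le K(\zeta^{p-2}\epsilon^2+\epsilon^p).$$

**The action gap.** Let $\mathcal U=\mathbb E\,h\sum_kY_kg_k^2$. Multiply the second inequality in (10) by $Y_kg_k$, sum, and apply Cauchy–Schwarz:
$$\mathcal U\le2\sqrt{\kappa\,\mathcal U\mathcal E}+|X(G^3)|.$$
Since $q(G^3)\le K\mathcal U$, (9) gives $\mathcal U\le K(\mathcal E+x)$. Convexity of $t\mapsto t^{p/2}$ gives $\zeta^p\le(p/2)\mathcal U$. Thus $\zeta^p\le K(\zeta^{p-2}\epsilon^2+\epsilon^p)$, and so $\zeta\le K\epsilon$.

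**The policy.** Let $\bar g=h\sum_{k<n}(\gamma P_{\hat\pi})^kg$. Then $\bar g(s)\le\mathbb E_s^{\hat\pi}Z$, so (4) gives $\|\bar g\|_p\le\exp(\kappa/2)\zeta$. By Lemma 6(3),
$$\Big\|h\sum_{k\ge0}(\gamma P_{\hat\pi})^kg\Big\|_p=\Big\|\sum_{j\ge0}(\gamma P_{\hat\pi})^{jn}\bar g\Big\|_p\le K\epsilon/m_p.$$
The residual terms in Lemma 7 add at most $K\mathrm{app}_p/m_p\le Kx^{1/p}/m_p$. The total is at most $Km_p^{-1-2/p}x^{1/p}\le Km_p^{-2}x^{1/p}$. ∎

### B.5 Linearizing the tests: proof of Theorem 5

In this subsection, $K$ may include a factor $d^{O(p)}$.

**The candidates are regular.** Let $y\in\mathcal K$. Induction on the degree gives $y[F^2]\le B^{2\deg F}$ for monomials $F$ of degree at most $p/2$. By Cauchy–Schwarz, $\mathcal K$ is bounded. It is also closed and convex, and it contains the evaluation $y^\circ$ at $\theta^\circ$.

The polynomial $\Psi''(e)=(p-1)e^{p-2}+\epsilon^{p-2}$ is a sum of squares, and $y[\Psi''(e)]\ge\epsilon^{p-2}$. Hence (2) has a unique solution, and $\tilde A_y$ is centered. For a unit vector $z$,
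$$2B(B-z^\top\theta)=\|Bz-\theta\|^2+(B^2-\|\theta\|^2).$$
Multiplying by $\Psi''(e)$ and applying $y$ gives $\|y[\Psi''(e)\theta]\|\le B\,y[\Psi''(e)]$. In particular, $|\tilde A_y|\le B^2$.

Write $V_y(s)=\mathsf V(\phi(s))$, so that $\mathsf V(0)=0$. Implicit differentiation gives
$$\nabla\mathsf V=\frac{y[\Psi''(e)v]}{y[\Psi''(e)]},\qquad \nabla^2\mathsf V=-\frac{y[\Psi'''(e)(\nabla\mathsf V-v)(\nabla\mathsf V-v)^\top]}{y[\Psi''(e)]}.$$
Thus $\|\nabla\mathsf V\|\le B$, and $\|\nabla^2\mathsf V\|\le K\epsilon^{2-p}$ on the ball of radius $B$. Taylor's theorem and A2 give $|b_{f_y}|\le K\epsilon^{2-p}$ and $\mathbb E[\Delta_{f_y}^2\mid s,a]\le Kh$. The martingale splitting of B.4 then gives
$$\mathbb E\|\mathrm{coef}(\mathcal L_i)\|^2\le K\epsilon^{4-2p}.$$

**Regret.** By (2), $y_i[\mathcal L_i]=0$. Projection is nonexpansive, so
$$\|y_{i+1}-y^\circ\|^2\le\|y_i-y^\circ\|^2+2\alpha\mathcal L_i(\theta^\circ)+\alpha^2\|\mathrm{coef}(\mathcal L_i)\|^2.$$
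Summing gives
$$-\frac1T\sum_i\mathbb E\mathcal L_i(\theta^\circ)\le K\epsilon^{2-p}/\sqrt T\le K\epsilon^p.\tag{12}$$

**Coercivity.** Fix $y_i$ and put $f=f_{y_i}$. Evaluate $e$ and $u$ at $\theta^\circ$, and let $W=\Psi''(e)$ and $t=\Psi'(e)+cWu$. The conditional mean of $\mathcal L_i(\theta^\circ)$ is $\langle t,b_f\rangle$.

For all real $x,J$,
$$\Psi(x+J)-\Psi(x)-\Psi'(x)J\ge\tfrac5{12}\Psi''(x)J^2-K|J|^p.\tag{13}$$
This is immediate for the quadratic part of $\Psi$. For $x^p/p$, the case $x=0$ is trivial and homogeneity reduces the rest to $x=1$. Taylor's theorem then handles small $|J|$, and convexity handles the remaining $J$.

Apply (13) with $x=e(s)$ and $J=e(s')-e(s)$, noting that $|J|\le2B\|\phi(s')-\phi(s)\|$. Stationarity and (3) give
$$h^{-1}\int\Psi'(e)(e-\gamma P_\mu e)\,d\nu\ge\int\Big(\gamma\beta e^p+\frac{5\gamma}{12h}W\Gamma_e\Big)d\nu-Kh^{p/2-1}.$$
By (5) and Lemma 6, the remaining terms of $-\langle t,b_f-b_{\theta^\circ}\rangle$ are at least
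$$\int\Big(cW|u|_s^2-c\gamma W|u|_s\sqrt{\iota\Gamma_e/h}-\sqrt C\,|\Psi'(e)|\,|u|_s\Big)d\nu.$$

Young's inequality and $c\gamma\iota=1$ give
$$c\gamma|u|_s\sqrt{\iota\Gamma_e/h}\le\frac{5\gamma}{12h}\Gamma_e+\frac{3c}5|u|_s^2,\qquad \sqrt C\,|\Psi'(e)|\,|u|_s\le\frac{3c}8W|u|_s^2+\frac{2\gamma\kappa}3\frac{\Psi'(e)^2}W.$$
Cauchy–Schwarz gives $\Psi'(e)^2/W\le e^p/(p-1)+\epsilon^{p-2}e^2$. Also $2\kappa/(3(p-1))\le8\beta/9$, because $\kappa<\beta p$ and $p\ge4$. Since $h^{p/2-1}\le\epsilon^p$, we obtain
$$-\langle t,b_f-b_{\theta^\circ}\rangle\ge\int\Big(\frac{\gamma\beta}9e^p+\frac c{40}W|u|_s^2-K\epsilon^{p-2}e^2\Big)d\nu-K\epsilon^p.$$

For every $\eta>0$, Young's inequality gives
$$\epsilon^{p-2}e^2+|t\,b_{\theta^\circ}|\le\eta(e^p+Wu^2)+K_\eta(\epsilon^p+|b_{\theta^\circ}|^p).$$
Choose $\eta$ small, and use $W\ge\epsilon^{p-2}$ and $\|b_{\theta^\circ}\|_p\le\epsilon$. Then
$$-\langle t,b_f\rangle\ge\frac c{80}\epsilon^{p-2}\|u\|_2^2-K\epsilon^p.$$

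**The policy.** By (12), the output satisfies $\mathbb E\|u\|_2^2\le K\epsilon^2$. Since $u$ is bounded, $\mathbb E\|\max_a|u|\|_p\le K\epsilon^{2/p}$. Lemma 7 with $f^\circ=f_{\theta^\circ}$ and $m_p>0$ completes the proof. ∎

## Appendix C: Supporting Results

### C.1 Verification of the assumptions

**Diffusions.** Consider
$$dX=[b_0(X)+\Sigma(X)\vartheta(X,a)]\,dt+\Sigma(X)\,dW,$$
with bounded Lipschitz coefficients and the action held fixed during each step. The matrix $\Sigma$ may be singular. Suppose $\|\vartheta(x,a)-\vartheta(x,a')\|\le D$ for all $x,a,a'$.

Girsanov's theorem and data processing give $\chi^2(P_a\|P_{a'})\le\exp(D^2h)-1$. By convexity in the second argument, the same bound holds for $\chi^2(P_a\|P_\mu)$. Thus the information bound in A1 holds for all $h\le h_0$ with $\iota=(\exp(D^2h_0)-1)/h_0$, which tends to $D^2$ as $h_0\to0$.

For bounded features with bounded first and second derivatives, Itô's formula and the Burkholder–Davis–Gundy inequality give A2 and (3). In the episodic setting, multiplying value features by the remaining time makes them vanish at termination.

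**Jump processes.** Suppose the state changes only by jumps, at total rate at most $\Lambda$. Both $P_a$ and $P_\mu$ put mass at least $1-\Lambda h$ on the current state. Since $|\mathsf L_a-1|\le C$,
$$\chi^2(P_a\|P_\mu)\le C\int|dP_a-dP_\mu|\le2C\Lambda h.$$

**A reset mechanism.** The constructions below use two actions with $\mu(+)=1/(1+C)$. Put $\xi(+)=1$ and $\xi(-)=-1/C$. Then $\xi$ is centered and $\sum_a\mu(a)\xi(a)^2=1/C$.

For $\kappa h\le1$, let $\eta=\kappa h/(1+\kappa h)$. Action $a$ resets the state to $0$ with probability $\eta(1-\xi(a))$. Otherwise the state moves to a nonzero successor that does not depend on $a$. The behavior policy resets with probability $\eta$, and
$$\chi^2(P_a\|P_\mu)=\xi(a)^2\frac{\eta}{1-\eta}=\xi(a)^2\kappa h.$$
Hence A1 holds with equality in the information bound.

### C.2 Divergence above the threshold: proof of Proposition 2

Use the reset mechanism on $[0,1]$ with successor $s^+=s+h(1-s)$ and zero rewards. Take $\phi(s)=s$ and $\psi(s,a)=\xi(a)s^+$.

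Stationarity gives $\mathbb Es=1/(1+\kappa)$ and $\mathbb E(s^+)^2=(1+\kappa h)\mathbb Es^2$. The first identity bounds both Gram matrices from below. Coupling the resets gives the mixing condition, and A2 is immediate.

For $w\ge0$, the mean dynamics $\dot\theta=-\bar F(\theta)$ are
$$\dot v=h^{-1}\mathbb E[s(\gamma(1-\eta)s^+-s)]\,v+\mathbb E[ss^+]\,w,\qquad \dot w=\frac{c\,\mathbb E(s^+)^2}{C}\Big(\frac{\gamma\eta}hv-w\Big).$$
The off-diagonal coefficients are positive. The determinant is
$$-\frac{c\,\mathbb E(s^+)^2}{Ch}\,\mathbb E[s(\gamma s^+-s)].$$

Since $2ss^+=s^2+(s^+)^2-(s^+-s)^2$,
$$\mathbb E[s(\gamma s^+-s)]\ge\big(\gamma(1+\kappa h/2)-1\big)\mathbb Es^2-h^2/2=(\kappa/2-\beta)h\,\mathbb Es^2-O(h^2).$$
This is positive for small $h$, because $\mathbb Es^2\ge(1+\kappa)^{-2}$. The determinant is then negative, so the larger eigenvalue is positive. Its eigenvector has positive entries, and solutions along that ray grow exponentially. ∎

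### C.3 The lower bound: proof of Theorem 4

**The exponent $\kappa/\beta$.** Let $\kappa_h=h^{-1}\log(1+\kappa h)$, $L=1+\lceil\log(2T)/\kappa_h\rceil$ and $J=nL$. The states are $0,\dots,J$.

At $j<J$, use the reset mechanism with successor $j+1$ and zero reward. At $J$, either action resets with probability $\eta$ and otherwise stays. The reward at $J$ is $h\mathbf 1\{a=a_*\}$, where $a_*\in\{+,-\}$ is unknown.

Action $+$ is optimal below $J$, and $V^*(j)=\gamma^{J-j}V^*(J)$. Moreover,
$$\frac1{\beta+\kappa}\le\frac h{1-\gamma(1-\eta)}\le V^*(J)\le1+\frac1\beta.$$
Thus $V^*$ changes by $O(h)$ in one step, except at resets, which have probability $O(h)$. The two optimal candidates share $V^*$ and have bounded advantages. They satisfy A4 in both instances, with $B$ depending only on $\beta$ and $\kappa$.

A segment reaches $J$ only if $s_0\ge J-n$. This has probability
$$(1-\eta)^{J-n}=\exp(-\kappa_h(L-1))\le1/(2T).$$
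With probability at least $1/2$, no segment reaches $J$. On that event the data have the same law for both values of $a_*$. For a uniformly random $a_*$, it follows that $\mathbb E[1-\hat\pi(a_*\mid J)]\ge1/4$.

The action at $J$ does not affect transitions, so $V^{\hat\pi}\le\hat\pi(a_*\mid J)V^*$. Hence
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{V^*(0)}4\ge\frac{\exp(-\beta L)}{4(\beta+\kappa)}.$$
Finally, $1/\kappa_h\le1/\kappa+h$ and $h\log(2T)\le1$ give $L\le3+\log(2T)/\kappa$. The bound is therefore at least $k_0T^{-\beta/\kappa}$.

**The exponent $2$.** Take one state and let $\epsilon=T^{-1/2}/4$. The reward is Gaussian with variance $h/2$ and mean $\pm\epsilon h\mathbf 1\{a=+\}$, where the sign is unknown. Both instances satisfy A1 and A4.

The Kullback–Leibler divergence between the two data laws is at most $4\epsilon^2T=1/4$. By Pinsker's inequality, the learner gives the wrong action expected probability at least $1/4$ in one instance. Its expected gap there is at least $\epsilon h/(4(1-\gamma))\ge\epsilon/(4\beta)$.

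Use the first construction when $\kappa>2\beta$ and the second otherwise. ∎
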